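\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithmic,xspace,hyperref}

\newcommand{\hfssparse}{\textsc{Sparse-HFS}\xspace}
\newcommand{\hfsstable}{\textsc{Stable-HFS}\xspace}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\ft}{\widetilde{\mathbf{f}}}
\newcommand{\fh}{\widehat{\mathbf{f}}}
\newcommand{\yt}{\widetilde{\mathbf{y}}}
\newcommand{\Rh}{\widehat{R}}
\newcommand{\eps}{\varepsilon}
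\newcommand{\tp}{\mathsf{T}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{\textbf{A Short Proof of the Generalization Bound for Semi-Supervised Learning on Incrementally Sparsified Graphs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \hfssparse algorithm of Calandriello, Lazaric, Valko and Koutis computes a harmonic function solution on an incrementally sparsified graph. Its generalization bound was derived from algorithmic stability and perturbation of matrix inverses. We show that neither is needed. Whichever nodes are labeled, the solution lies near one fixed vector, so the bound follows from the concentration of a sample mean. We also prove the required guarantee for the sparsifier, by writing it as a conditional expectation of an independent sample. The bound as originally printed omits a Lipschitz factor and is false for large labels. We prove it with that factor restored and two of its terms removed. We also recover the printed form under a condition on the scale of the labels that is sharp up to a constant.
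\end{abstract}

\section{Introduction}

When only a few nodes of a graph carry labels, the others can be predicted by fitting a function that varies slowly along the edges. This is the idea of the \emph{harmonic function solution} (HFS)~\cite{zhu} and of its centered variant, \hfsstable~\cite{belkin}. Both need the whole graph in memory. Calandriello \textit{et al.}~\cite{source} remove this obstacle with \hfssparse, which reads the edges in blocks and keeps only a spectral sparsifier. Their main theorem bounds the test error of the resulting predictor by the training error of the exact solution plus explicit error terms.

Their proof has three parts. It invokes the transductive stability theorem of Cortes \textit{et al.}~\cite{cortes}, which builds on~\cite{bousquet,elyaniv} and rests on a concentration inequality for nonlinear functions of a random subset. Following~\cite{belkin}, it then expands a difference of inverse matrices to measure the effect of exchanging one labeled node. A second such expansion, which involves the largest Laplacian eigenvalue, measures the effect of sparsification. The other treatments we know~\cite{online,ridge} also go through stability.

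That the algorithm produces a sparsifier at all is quoted in~\cite{source} from Kelner and Levin~\cite{kelner}. Their argument overlooks the dependence between rounds, as noted in~\cite{cohen}. It was repaired in~\cite{repair} and, for a closely related algorithm, by Kyng \textit{et al.}~\cite{kyng}. Both use matrix martingales. The shorter proof~\cite{kyng} applies the matrix Freedman inequality, and a second concentration bound to control the quadratic variation. The recent analysis of online sampling in adaptive streams~\cite{book} is also of Freedman type.

\paragraph{Our contribution}
We compare the solution with a reference vector that does not depend on which nodes are labeled. The distance between the two is read off the optimality condition, and for a fixed vector the gap between test and training error is a difference of two sample means. No inverse is perturbed, and only the smallest nonzero eigenvalue appears. For the sparsifier, Jensen's inequality reduces the whole adaptive process to one independent sample, so there is no quadratic variation to control. The only concentration results we import are the Azuma--Hoeffding inequality and the matrix Chernoff bound for independent sums.

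The statement in~\cite{source} needs a correction. Its coefficient $\beta$ bounds a change in the predictions but is used to bound a change in the squared loss, which costs a factor $2c$ when the errors are at most $c$. Theorem~\ref{thm:main} is stronger than the statement with this factor restored. It also gives the printed inequality whenever the labels are not too large, for instance when they lie in $[-1,1]$ and at most half of the nodes are labeled. Section~\ref{s:example} shows that the printed inequality fails without a restriction of this kind.

\section{Graph-Based Semi-Supervised Learning}

\textbf{Notation.}
Let $\cG$ be a connected graph on $n$ nodes with edge weights $a_e>0$. For an edge $e$, let $\vb_e$ be the difference of the indicator vectors of its endpoints. The Laplacian $L_\cG=\sum_e a_e\vb_e\vb_e^\tp$ has eigenvalues $0=\lambda_1(\cG)<\lambda_2(\cG)\le\dots\le\lambda_n(\cG)$. We write $\cF=\{\vf:\langle\vf,\one\rangle=0\}$, and $P$ for the orthogonal projection onto $\cF$. Norms are Euclidean for vectors and spectral for matrices, and $A^+$ is the pseudoinverse of $A$.

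The label vector $\vy\in[-M,M]^n$ is fixed. The learner sees it on a uniformly random set $\cS$ of $l\ge1$ nodes and is tested on the complement $\cT$, of size $u=n-l\ge1$. Let $\one_\cS$ be the indicator vector of $\cS$, and $I_\cS$ the diagonal matrix with that diagonal. The training and test errors are
\[
\Rh(\vf)=\frac1l\sum_{x\in\cS}\big(\vf(x)-\vy(x)\big)^2,
\qquad
R(\vf)=\frac1u\sum_{x\in\cT}\big(\vf(x)-\vy(x)\big)^2 .
\]

\noindent\textbf{\hfsstable.}
Let $\bar y$ be the mean of the observed labels and $\yt_\cS=I_\cS(\vy-\bar y\one)$ their centered version. Centering does not increase the norm, so $\|\yt_\cS\|\le M\sqrt l$. Given a Laplacian $L$ and $\gamma>0$, \hfsstable minimizes $\frac1l\|I_\cS\vf-\yt_\cS\|^2+\gamma\,\vf^\tp L\vf$ over $\vf\in\cF$. At the minimizer the gradient is orthogonal to $\cF$, that is,
\begin{equation}\label{eq:opt}
l\gamma L\vf=P(\yt_\cS-I_\cS\vf).
\end{equation}
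We denote by $\fh$ the solution for $L=L_\cG$.

\section{Incremental Spectral Sparsification}

\textbf{Spectral sparsification.}
The graph is replaced by one with nearly the same quadratic form.

\begin{definition}
For $0<\eps<1$, a reweighted subgraph $\cH$ is a $(1\pm\eps)$-sparsifier of $\cG$ if $(1-\eps)L_\cG\preceq L_\cH\preceq(1+\eps)L_\cG$.
\end{definition}

Sparsifiers can be obtained by sampling edges according to their effective resistance~\cite{spielman}. For an edge $e$ of a graph $\cH$, connected or not, this is
\begin{equation}\label{eq:res}
r_e(\cH)=\vb_e^\tp L_\cH^+\vb_e=\max_{\vx}\big(2\vb_e^\tp\vx-\vx^\tp L_\cH\vx\big).
\end{equation}
Put $\alpha=1/(1-\eps)$, and call an estimate \emph{accurate} if it is within a factor $\alpha$ of the true value.

\medskip\noindent\textbf{\hfssparse.}
Fig.~\ref{fig:alg} gives the algorithm of~\cite{source}, with the Kelner--Levin routine written out as in~\cite{repair}. At all times, each stored copy of an edge $e$ has weight $a_e/(Np_e)$. The resistance estimates may be randomized. The construction of $\cH$ is independent of $\cS$.

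\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.93\linewidth}\small
\begin{algorithmic}
\STATE \textbf{Input:} a partition $\Delta_1,\dots,\Delta_\tau$ of the edges, the labels on $\cS$, accuracy $\eps$, budget $N$
\STATE $\cH_0\leftarrow\emptyset$
\FOR{$t=1,\dots,\tau$}
\STATE Split each $e\in\Delta_t$ into $N$ copies and set $p_e\leftarrow1$
\STATE For each edge $e$ of $\cH_{t-1}+\Delta_t$, find an accurate estimate $\widetilde r_e$ of $r_e(\cH_{t-1}+\Delta_t)$
\STATE For each such edge, let $p_e'=\min\{p_e,\ a_e\widetilde r_e/(\alpha(n-1))\}$
\STATE Retain each copy of $e$ independently with probability $p_e'/p_e$, then set $p_e\leftarrow p_e'$
\STATE Let $\cH_t$ consist of the retained copies
\ENDFOR
\STATE \textbf{Output:} $\cH=\cH_\tau$ and the \hfsstable solution $\ft$ for $L=L_\cH$
\end{algorithmic}
\end{minipage}}
\caption{\hfssparse.}\label{fig:alg}
\end{figure}

\section{Theoretical Analysis}

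We use two standard inequalities.
\begin{itemize}
\item \emph{Azuma--Hoeffding}~\cite{hoeffding,mcdiarmid}. If the $j$-th increment of a martingale lies, given the past, in an interval of length $d_j$, then the total increase exceeds $z>0$ with probability at most $\exp(-2z^2/\sum_jd_j^2)$.
\item \emph{Matrix Chernoff}~\cite[Lemmas 3.4 and 5.8]{tropp}. Let $Z$ be a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $\rho$, with $\E Z=I$. Then $\E\tr e^{\theta Z/\rho}\le d\exp((e^\theta-1)/\rho)$ for all real $\theta$.
\end{itemize}

We begin with the sparsifier. Counting the unread edges as part of it, and driving all the coins of a copy by one random variable, are devices from~\cite{kyng}. Stopping at the first failure appears in~\cite{repair,kyng}. The use of Jensen's inequality is modeled on Hoeffding's comparison of sampling with and without replacement~\cite{hoeffding}.

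\begin{lemma}\label{lem:sparse}
For any partition into blocks, the probability that all estimates are accurate and yet $\cH$ is not a $(1\pm\eps)$-sparsifier of $\cG$ is at most $2n\exp(-\eps^2N/(6\alpha^2n))$.
\end{lemma}

\begin{proof}
Work in $\cF$ and put $\vv_e=\sqrt{a_e}\,L_\cG^{-1/2}\vb_e$. Then $\sum_e\vv_e\vv_e^\tp=I$ and $\|\vv_e\|^2=a_er_e(\cG)\le1$. Give copy $j$ of edge $e$ an independent uniform variable $U_{e,j}\in[0,1]$, and retain the copy as long as $U_{e,j}\le p_e$, where $p_e=1$ for unread edges. Given the history of estimates and deletions, the variables of the surviving copies are independent and uniform on $[0,p_e]$, so this reproduces the algorithm. Define
\[
X(\vp)=\sum_e\sum_{j=1}^N\frac{\mathbb{I}\{U_{e,j}\le p_e\}}{Np_e}\,\vv_e\vv_e^\tp .
\]
Initially $X(\vp)=I$. After round $t$, the matrix $L_\cG^{1/2}X(\vp)L_\cG^{1/2}$ is the Laplacian of $\cH_t+\Delta_{t+1}+\dots+\Delta_\tau$.

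Stop the run as soon as a round ends with $\|X(\vp)-I\|>\eps$, or just before a round would use an inaccurate estimate. From now on, $\vp$ is the final vector of this run. It suffices to bound the probability that $\|X(\vp)-I\|>\eps$.

Each executed round starts with $L_{\cH_{t-1}+\Delta_t}\preceq2L_\cG$, so $\widetilde r_e\ge r_e(\cG)/(2\alpha)$ by Eq.~\ref{eq:res}. Hence $p_e$ never falls below the deterministic value $q_e=\|\vv_e\|^2/(2\alpha^2n)$. A deleted copy therefore has $U_{e,j}>q_e$, while a surviving copy has $U_{e,j}\le q_e$ with conditional probability $q_e/p_e$. Thus
\[
X(\vp)=\E\big[X(\vq)\mid\text{history of the stopped run}\big].
\]
Now $X(\vq)$ has mean $I$ and independent summands of norm at most $\rho=2\alpha^2n/N$. Since $A\mapsto\tr e^A$ is convex on symmetric matrices, Jensen's inequality and the matrix Chernoff bound give
\[
\E\tr e^{\theta X(\vp)/\rho}\le\E\tr e^{\theta X(\vq)/\rho}\le n\exp\big((e^\theta-1)/\rho\big).
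\]
Take $\theta=\ln(1+z)$ for $z=\pm\eps$, and recall that $(1+z)\ln(1+z)-z\ge z^2/3$ for $|z|<1$. By Markov's inequality, $X(\vp)$ has an eigenvalue above $1+\eps$ with probability at most $ne^{-\eps^2/(3\rho)}$, and likewise for an eigenvalue below $1-\eps$.
\end{proof}

We turn to the labeled set. For $0<\delta<1$, let
\[
\pi(l,u)=\frac{lu}{n-\frac12}\cdot\frac{2\max\{l,u\}}{2\max\{l,u\}-1},
\qquad
s=\sqrt{\frac{\pi(l,u)\ln(1/\delta)}{2}},
\qquad
\delta_0=\frac{\delta(1-\delta)}{8n^2}.
\]
Put $\vw=\one_\cT/u-\one_\cS/l$. Then $\langle\vw,\vh\rangle$ is the mean of $\vh$ on $\cT$ minus its mean on $\cS$, and $\|\vw\|^2=n/(lu)$. The next lemma is Serfling's inequality~\cite{serfling}, with the final sum estimated as in~\cite{cortes}. We include the proof to keep a small slack, which will pay for the failure of the sparsifier.

\begin{lemma}\label{lem:mean}
For a fixed $\vh\in[0,B]^n$, we have $\langle\vw,\vh\rangle\le\frac{Bn}{lu}s$ except with probability at most $\delta-2\delta_0$.
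\end{lemma}

\begin{proof}
Scale to $B=1$. We may assume $l\le u$, since otherwise we can exchange $\cS$ with $\cT$ and $\vh$ with $\one-\vh$. Remove the nodes of $\cS$ one at a time in random order. The mean of $\vh$ over the remaining nodes is a martingale with total increase $\frac ln\langle\vw,\vh\rangle$. The step that leaves $j$ nodes has its increment in an interval of length $1/j$, and by telescoping
\[
\sum_{j=u}^{n-1}\frac1{j^2}
\le\Big(1-\frac1{4n^2}\Big)\sum_{j=u}^{n-1}\frac1{j^2-\frac14}
=\Big(1-\frac1{4n^2}\Big)\frac{\pi(l,u)}{u^2}.
\]
By Azuma--Hoeffding, the increase exceeds $s/u$ with probability at most $\delta^{1+1/(4n^2)}$. This is at most $\delta-2\delta_0$, because $\delta^z\le1-z(1-\delta)$ for $z\in[0,1]$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $0<\eps,\delta<1$ and $\kappa=l\gamma(1-\eps)\lambda_2(\cG)$. Run \hfssparse with $N\ge6\alpha^2n\ln(2n/\delta_0)/\eps^2$, and with estimates that are all accurate with probability at least $1-\delta_0$. Assume that $|\vy(x)|\le M$ for all $x$, and that $|\ft(x)-\vy(x)|\le c$ for all $x$ whenever $\cH$ is a $(1\pm\eps)$-sparsifier. Then with probability at least $1-\delta$ over $\cH$ and $\cS$,
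\begin{equation}\label{eq:main}
R(\ft)\le\Rh(\fh)+2c\eta+\frac{c^2n}{lu}\,s,
\qquad\text{where}\quad
\eta=\frac{4M}{\kappa}+\frac{M\sqrt{n/u}}{\kappa^2}.
\end{equation}
If $l\le u$, the statement also holds with $M\eta$ in place of $2c\eta$.
\end{theorem}

For comparison, Theorem~1 of~\cite{source}, which implicitly needs $\kappa>1$, reads as follows once its estimate of $\beta$ is inserted:
\begin{equation}\label{eq:printed}
\begin{gathered}
R(\ft)\le\Rh(\fh)+\frac{l^2\gamma^2\lambda_n(\cG)^2M^2\eps^2}{(\kappa-1)^4}+\beta+\Big(2\beta+\frac{c^2n}{lu}\Big)s,\\
\beta=\frac{4M}{\kappa-1}+\frac{1.5M\sqrt l}{(\kappa-1)^2}.
\end{gathered}
\end{equation}
Since $n/u\le2l$, we have $\eta\le\beta$. This has two consequences.
\begin{enumerate}
\item[(i)] With $\beta$ corrected to $2c\beta$, as the stability theorem requires~\cite[Sect.~2.2]{cortes}, Eq.~\ref{eq:printed} holds for all $l$, $u$, $M$ and $c$. It remains true after deleting both the term with $\lambda_n(\cG)$ and the product of $\beta$ and $s$.
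\item[(ii)] Eq.~\ref{eq:printed} holds exactly as printed if $2c\le1+2s$, and also if $l\le u$ and $M\le1+2s$. As $2s\ge\sqrt{\min\{l,u\}\ln(1/\delta)}$, this covers any fixed $c$ and $\delta$ once $l$ and $u$ are large.
\end{enumerate}
The budget in~\cite{source} is $N=\alpha^2n\log^2(n)/\eps^2$, and the sparsification guarantee there suppresses constants and the dependence on $\delta$. Our hypothesis makes these explicit. For fixed $\delta$, that budget satisfies it for all large $n$, and for every $n$ after multiplication by a factor depending only on $\delta$.

The norm bound in Step~1 below is familiar. Valko \textit{et al.}~\cite[Sect.~4.2]{valko} already used the fact that strongly regularized harmonic solutions are close to zero, and hence to each other. It is Step~2 that replaces stability.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:sparse}, $\cH$ is a $(1\pm\eps)$-sparsifier except with probability at most $2\delta_0$. Fix such an $\cH$; the set $\cS$ is still uniform. The matrix $K=l\gamma L_\cH$ has kernel spanned by $\one$, and its eigenvalues on $\cF$ are at least $\kappa$. The same is true of $l\gamma L_\cG$.

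\medskip\noindent\textbf{Step 1 (size of the solutions).}
The inner product of Eq.~\ref{eq:opt} with $\ft$ gives $\kappa\|\ft\|^2\le\langle\ft,\yt_\cS\rangle\le M\sqrt l\,\|\ft\|$, and likewise for $\fh$. Hence
\begin{equation}\label{eq:size}
\|\ft\|,\ \|\fh\|\le M\sqrt l/\kappa .
\end{equation}

\noindent\textbf{Step 2 (a fixed reference).}
Let $\vg=\frac lnK^+\vy\in\cF$, which does not depend on $\cS$. Subtracting $K\vg=\frac lnP(\vy-\bar y\one)$ from Eq.~\ref{eq:opt} gives
\[
K(\ft-\vg)=P\Big[\big(I_\cS-\tfrac lnI\big)(\vy-\bar y\one)-I_\cS\ft\Big].
\]
The entries of $\vy-\bar y\one$ are at most $2M$ in absolute value. The squared diagonal entries of $I_\cS-\frac lnI$ sum to $l(u/n)^2+u(l/n)^2=lu/n$. Therefore
\begin{equation}\label{eq:ref}
\|\ft-\vg\|\le\frac{2M}{\kappa}\sqrt{\frac{lu}{n}}+\frac{M\sqrt l}{\kappa^2}.
\end{equation}

\noindent\textbf{Step 3 (comparison of the errors).}
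Let $\vh_\vf(x)=\min\{(\vf(x)-\vy(x))^2,c^2\}$. This truncated loss is $2c$-Lipschitz in $\vf(x)$. It never exceeds the squared loss, and it equals the squared loss for $\vf=\ft$. By Cauchy--Schwarz and Eqs.~\ref{eq:size} and~\ref{eq:ref},
\begin{align*}
R(\ft)-\Rh(\fh)
&\le\langle\vw,\vh_\vg\rangle+\langle\vw,\vh_{\ft}-\vh_\vg\rangle+\tfrac1l\langle\one_\cS,\vh_{\ft}-\vh_{\fh}\rangle\\
&\le\langle\vw,\vh_\vg\rangle+2c\sqrt{\frac n{lu}}\,\|\ft-\vg\|+\frac{2c}{\sqrt l}\big(\|\ft\|+\|\fh\|\big)\\
&\le\langle\vw,\vh_\vg\rangle+2c\eta .
\end{align*}
Lemma~\ref{lem:mean}, applied to the fixed vector $\vh_\vg\in[0,c^2]^n$, now gives Eq.~\ref{eq:main}. The total failure probability is at most $2\delta_0+(\delta-2\delta_0)=\delta$.

When $l\le u$ we can skip Step~2 and use the reference $\zero$. At every node,
\[
\vh_{\ft}\le\vh_\zero+2M|\ft|+\ft^{\,2}
\qquad\text{and}\qquad
\vh_\zero\le(\fh-\vy)^2+2M|\fh| .
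\]
Average the first inequality over $\cT$ and the second over $\cS$. By Eq.~\ref{eq:size}, both solutions have root mean square at most $M/\kappa$ on either set, so
\[
R(\ft)-\Rh(\fh)\le\langle\vw,\vh_\zero\rangle+\frac{4M^2}{\kappa}+\frac{M^2}{\kappa^2}\le\langle\vw,\vh_\zero\rangle+M\eta .
\]
Lemma~\ref{lem:mean} applied to $\vh_\zero$ finishes the proof.
\end{proof}

\noindent\textbf{The stability estimate.}
We did not use that $\beta$ bounds the change in the predictions, but this also follows from Step~1. Let $\cS'$ differ from $\cS$ by one exchange, with solution $\ft'$ on the same sparsifier. Subtracting the two instances of Eq.~\ref{eq:opt} gives
\[
(K+PI_\cS)(\ft-\ft')=P\big[\yt_\cS-\yt_{\cS'}+(I_{\cS'}-I_\cS)\ft'\big].
\]
In absolute value, $\yt_\cS-\yt_{\cS'}$ is at most $2M$ at the two exchanged nodes and at most $2M/l$ at the $l-1$ shared ones, so its norm is at most $3M$. The inner product with $\ft-\ft'$ then yields $\|\ft-\ft'\|\le3M/\kappa+M\sqrt l/\kappa^2\le\beta$.

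\section{A Counterexample for Large Labels}\label{s:example}

Multiplying the labels by a constant scales $\beta$ linearly and every other term of Eq.~\ref{eq:printed} quadratically. The following example turns this mismatch into a violation. It has $l=u$ and $M\le25(1+2s)$, so the conditions in (ii) cannot be relaxed by more than a constant factor.

\begin{proposition}
Let $\cG$ be the complete graph with unit weights on $n=2l$ nodes, half labeled $M$ and half labeled $-M$. Let $M=20\sqrt l$, $c=2M$ and $\delta=1/2$, and choose $\gamma$ so that $\kappa_0:=l\gamma n=1+\sqrt l/10$. Run \hfssparse with accurate estimates and any $N\ge\alpha^2n\ln^2(n)/\eps^2$. If $l$ is large and $\eps$ is small enough in terms of $l$, the hypotheses of Theorem~\ref{thm:main} hold, but Eq.~\ref{eq:printed} fails with probability greater than $\delta$.
\end{proposition}

\begin{proof}
Here $l\gamma L_\cG=\kappa_0P$, so Eq.~\ref{eq:opt} is solved by $\fh=\yt_\cS/(\kappa_0+1)$. Thus $|\fh(x)-\vy(x)|\le M$ for all $x$, and
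\[
R(\fh)-\Rh(\fh)=(M^2-\bar y^2)\,\frac{2\kappa_0+1}{(\kappa_0+1)^2}.
\]
The last fraction is asymptotic to $20/\sqrt l=400/M$, and $\E\bar y^2=M^2/(n-1)$. By Markov's inequality, the gap exceeds $390M$ with probability $1-o(1)$ as $l\to\infty$.

On the other side, $2s\sim\sqrt{l\ln2}$, so $1+2s\le\sqrt l$ for large $l$. At $\eps=0$ we have $\beta=190M/\sqrt l$, and Eq.~\ref{eq:printed} allows a gap of at most $190M+4M^2/\sqrt l=270M$.

By Lemma~\ref{lem:sparse}, $\cH$ is a $(1\pm\eps)$-sparsifier with probability at least $1-2ne^{-\ln^2(n)/6}=1-o(1)$, uniformly in $\eps$. Fix a large $l$ and let $\eps\to0$. The allowed gap is continuous in $\eps$, and $\ft\to\fh$ uniformly over all $\cS$ and all $(1\pm\eps)$-sparsifiers. For small $\eps$, the errors are therefore at most $c$ and the violation persists.
\end{proof}

\section{Conclusions and Future Work}

The guarantee for \hfssparse follows from two comparisons: the learned function with a fixed vector, and the adaptive sparsifier with an independent sample. The proof also shows a limitation of bounds of this form. They are informative only when $\kappa$ is large, and then Eq.~\ref{eq:size} forces the predictions to be small on average. This is why a lower bound on $\lambda_2(\cH)$ is all that we needed from the sparsifier. A guarantee for weak regularization would have to use more of the spectrum, and it would be interesting to know whether a fixed reference suffices there too.

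\end{document}
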